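# The exact gap between the Cartesian $P_0$-property and monotonicity for second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplying the blocks of a second-order cone complementarity problem by positive weights does not change its solutions. We determine exactly how close to monotone such weights can bring a matrix with the Cartesian $P_0$-property, in the worst case. For $m\ge2$ cones of arbitrary dimensions, the answer is given by the angle $\pi/m$. Equivalently, the real structured singular value with $m$ full blocks and its diagonal scaling bound differ by a factor of at most $\cot(\pi/2m)$, and this factor is attained. The case $m=2$ is a form of the S-lemma. As consequences, Kellogg's eigenvalue wedge holds with the number of cones in place of the order of the matrix, and the Tikhonov resolvent of a continuously differentiable Cartesian $P_0$ mapping has a derivative of optimally weighted norm at most $1/\sin(\pi/m)$ wherever the derivative exists. The weights in the last statement depend on the point. The proof combines a sharp Gaussian inequality for quadratic cones with a fixed point argument.

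*Keywords:* Second-order cone complementarity problem; Cartesian $P_0$-property; S-lemma; Structured singular value; Tikhonov regularization

## 1. Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem, denoted by SOCCP($F$), asks for a vector $x$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad\langle x,F(x)\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, $n_1+\cdots+n_m=n$, and $\mathcal K^l=\{(s,v)\in\mathbb R\times\mathbb R^{l-1}: s\ge\|v\|\}$. Let $\mathcal D$ be the set of matrices $\operatorname{diag}(d_1I_{n_1},\dots,d_mI_{n_m})$ with all $d_i>0$. For $D\in\mathcal D$, the problems SOCCP($F$) and SOCCP($DF$) have the same solutions.

Many methods for (1) assume that $F$ is monotone; see, for instance, [7]. The Cartesian $P_0$-property [2,5] is the usual weaker hypothesis. Following the work of Facchinei and Kanzow [4] on the orthant, Pan and Chen [14] studied Tikhonov regularization under this hypothesis. They remarked that test problems for the class were not available, and the ones they generated are in fact monotone. This raises a basic question: how far from monotone can such a problem be, once the free weights $D$ have been chosen in the best way?

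Three facts about monotone problems serve as our reference:

(a) For a matrix $M$, monotonicity is a single quadratic inequality.

(b) The eigenvalues of a monotone matrix lie in the closed right half-plane.

(c) The solution $J_\varepsilon(a)$ of (1) for the regularized mapping $F(x)+\varepsilon(x-a)$ is a nonexpansive function of $a$.

We find the sharp counterparts of these facts for $m\ge2$ cones. If $M$ has the Cartesian $P_0$-property and $0<\theta<\pi/m$, then there are weights $\lambda_i>0$ such that

$$\sum_{i=1}^m\lambda_i\Big[2\langle z_i,(Mz)_i\rangle+\cos\theta\,\big(\|z_i\|^2+\|(Mz)_i\|^2\big)\Big]>0\qquad\text{for all }z\ne0. \tag{2}$$

At $\theta=\pi/2$, inequality (2) would be strict monotonicity after weighting. In (b), the excluded half-plane becomes a wedge of half-angle $\pi/m$. In (c), the constant $1$ becomes $1/\sin(\pi/m)$, for the derivative of $J_\varepsilon$ in optimally weighted norms. None of these constants depends on the dimensions of the cones, and none can be improved.

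All three results come from one theorem. It compares the real structured singular value $\mu$ with its diagonal scaling bound $\nu$ (Definition 2.2), and its symmetric case reads

$$\mu(C)\le\nu(C)\le\cot\Big(\frac{\pi}{2m}\Big)\,\mu(C). \tag{3}$$

The comparison of such quantities goes back to Doyle [3]; see [13] for the complex theory, which is not treated here. For $m=2$, (3) is a form of the S-lemma [15,17]. When all $n_i=1$, $\mu$ is the sign-real spectral radius of Rump [16]. His results give (3) with the constant $(3+2\sqrt2)m$, and he also studied the matrix that turns out to be extremal. The link between this radius and $P_0$-matrices has recently been used to analyze Newton steps [12]. For general blocks, Gaussian rounding in the style of [11] gives a non-optimal constant of order $m$. The angle $\pi/m$ is familiar from Kellogg's theorem on $P$-matrices [8] and from the secant criterion for cyclic matrices [1].

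To the best of our knowledge, the exact constant in (3) has not been determined before for $m\ge3$. For scalar blocks it can be obtained quickly from the random hyperplane argument of [6]. That argument breaks down for larger blocks (Remark 4.1), and most of this paper is devoted to replacing it.

Section 2 collects the definitions. Section 3 proves the Gaussian inequality, and Section 4 proves the main theorem and the counterparts of (a) and (b). Section 5 treats the regularized problems. Section 6 shows that the constants are optimal, and Section 7 lists some remaining questions.

We write $x_i\in\mathbb R^{n_i}$ for the blocks of $x\in\mathbb R^n$, $X_i$ for the row blocks of $X\in\mathbb R^{n\times N}$, and $C_{ij}$ for the blocks of $C\in\mathbb R^{n\times n}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For a quadratic form $q$, we let $q(X)$ be the sum of its values on the columns of $X$. A matrix $M$, not necessarily symmetric, is positive definite if $\langle z,Mz\rangle>0$ for all $z\neq0$. Gaussian vectors are centered and may be degenerate.

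## 2. Preliminaries

We begin with the Cartesian properties and the two quantities in (3).

**Definition 2.1.** A matrix $M\in\mathbb R^{n\times n}$ has

(a) the Cartesian $P$-property if each $z\ne0$ admits an index $i$ with $\langle z_i,(Mz)_i\rangle>0$;

(b) the Cartesian $P_0$-property if each $z\ne0$ admits an index $i$ with $z_i\neq0$ and $\langle z_i,(Mz)_i\rangle\ge0$.

A mapping $F$ has the Cartesian $P_0$-property if each pair $x\ne y$ admits an index $i$ with $x_i\ne y_i$ and $\langle x_i-y_i,F_i(x)-F_i(y)\rangle\ge0$.

The matrix properties pass to principal block submatrices. They are also preserved by $M\mapsto DM$ for $D\in\mathcal D$, and by $M\mapsto B^TMB$ for nonsingular block diagonal $B$.

**Definition 2.2.** For $C\in\mathbb R^{n\times n}$, let

$$\mu(C)=\max\{c\ge0:\ \text{some }x\ne0\text{ satisfies }\|(Cx)_i\|\ge c\|x_i\|\text{ for all }i\},$$

$$\nu(C)=\inf_{D\in\mathcal D}\|DCD^{-1}\|.$$

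The next two statements are standard. We include the short proofs.

**Lemma 2.1.** *For quadratic forms $q_1,\dots,q_m$ on $\mathbb R^n$, exactly one of the following holds:*

(a) *$\sum_i\lambda_iq_i$ is positive definite for some $\lambda_1,\dots,\lambda_m>0$;*

(b) *some matrix $X\ne0$ satisfies $q_i(X)\le0$ for all $i$.*

**Proof.** The two statements are clearly incompatible. Let $Q_i$ be the matrix of $q_i$. If (b) fails, the compact convex set $\{(\operatorname{tr}Q_iW)_{i\le m}:W\succeq0,\ \operatorname{tr}W=1\}$ misses $-\mathbb R^m_+$. Strict separation gives nonnegative weights whose combination is positive definite. A small perturbation makes the weights positive. □

**Proposition 2.1.**

(a) *$\mu(C^T)=\mu(DCD^{-1})=\mu(C)$ for $D\in\mathcal D$, and $\mu$ is upper semicontinuous.*

(b) *For $c>0$, we have $\nu(C)\ge c$ if and only if some $X\neq0$ satisfies $\|(CX)_i\|_F\ge c\|X_i\|_F$ for all $i$. Hence $\mu\le\nu$, and $\nu$ is lower semicontinuous.*

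(c) *Suppose that $I+M$ is nonsingular, and let $C=(I-M)(I+M)^{-1}$ be the Cayley transform of $M$. Then $\mu(C)<1$ if and only if $M$ has the Cartesian $P$-property, and $\nu(C)<1$ if and only if $DM$ is positive definite for some $D\in\mathcal D$.*

(d) *If $M$ has the Cartesian $P_0$-property, then $I+M$ is nonsingular and its Cayley transform satisfies $\mu(C)\le1$.*

**Proof.** (a) For $c>0$, the inequality $\mu(C)\ge c$ holds exactly when $\det(I-\Delta C)=0$ for some block diagonal $\Delta$ with $\|\Delta\|\le1/c$. This condition is invariant under transposition and under similarity by $D$. Semicontinuity follows from the compactness of the unit sphere.

(b) Apply Lemma 2.1 to $q_i(x)=c^2\|x_i\|^2-\|(Cx)_i\|^2$, with $\lambda_i=d_i^2$. A matrix $X$ that works for $(C,c)$ also works for $(C',c')$ whenever $c'<c$ and $C'$ is close enough to $C$. This gives the semicontinuity.

(c), (d) If $x=z+Mz$, then $Cx=z-Mz$ and

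$$\|x_i\|^2-\|(Cx)_i\|^2=4\langle z_i,(Mz)_i\rangle.$$

This proves (c). At an index given by Definition 2.1(b) we have $z_i+(Mz)_i\ne0$. So $I+M$ is nonsingular, and at that index $x_i\neq0$ and $\|(Cx)_i\|\le\|x_i\|$. This proves (d). □

We shall also use the S-inequality of Latała and Oleszkiewicz, only for ellipsoids.

**Lemma 2.2** ([9]). *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Let $B$ be a closed convex set with $B=-B$, and let $S=\{g:|g_1|\le b\}$ satisfy $\gamma(S)=\gamma(B)$. Then $\gamma(\tau B)\ge\gamma(\tau S)$ for all $\tau\ge1$.*

## 3. A Gaussian inequality for quadratic cones

If $x$ and $y$ are independent standard normal variables, then $\mathbb P(|y|<t|x|)=\frac2\pi\arctan t$. In this section we show that this planar wedge is extremal among all cones $\{\|y\|<t\|x\|\}$, once the probability at $t=1$ is normalized.

We first treat the independent case. The statement is a comparison in the dispersive order, where the role of log-concavity goes back to Lewis and Thompson [10]. Their convolution theorem does not apply directly, since the logarithm of a Gaussian quadratic form need not have a log-concave density.

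**Proposition 3.1.** *Let $U$ and $V$ be independent, each a nonempty finite sum of squares of independent standard normal variables with positive coefficients. Put $p(t)=\mathbb P(U<t^2V)$. Then*

$$\tan\frac{\pi p(t)}2\le t\,\tan\frac{\pi p(1)}2\qquad(0<t\le1). \tag{4}$$

**Proof.** *Step 1: a planar representation.* Let $\xi,\xi'$ be independent copies of $\log|g|$, where $g$ is standard normal. Their density is

$$f(a)=\sqrt{2/\pi}\,\exp(a-e^{2a}/2),$$

and $s(a):=f'(a)/f(a)=1-e^{2a}$ is decreasing.

The variables $U$ and $V$ have smooth positive densities on $(0,\infty)$. Hence there are smooth increasing diffeomorphisms $u,v$ of $\mathbb R$ such that $u(\xi)$ and $v(\xi')$ have the laws of $\frac12\log U$ and $\frac12\log V$. Lemma 2.2, applied to the ellipsoid $\{U\le e^{2u(a)}\}$, gives $u(a+\tau)\le u(a)+\tau$ for $\tau\geq0$. Thus $0<u'\le1$, and likewise $0<v'\le1$. Put

$$G(c)=\mathbb P\big(u(\xi)-v(\xi')\le c\big),$$

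so that $p(t)=G(\log t)$.

The variables $r=\xi+\xi'$ and $w=\xi-\xi'$ have the joint density

$$\rho(r,w)=\tfrac12 f\Big(\frac{r+w}2\Big)f\Big(\frac{r-w}2\Big),$$

and $w$ has the distribution function $\Phi(w)=\frac2\pi\arctan e^w$. Define $w_0=w_0(c)$ by $\Phi(w_0)=G(c)$. Then $w_0$ is increasing and $e^{w_0(c)}=\tan(\pi G(c)/2)$. So (4) follows if $w_0'(c)\ge1$ almost everywhere.

The event defining $G(c)$ is $\{w\le\omega(r)\}$, where $\omega(r)=\omega(r,c)$ solves

$$u\Big(\frac{r+\omega}2\Big)-v\Big(\frac{r-\omega}2\Big)=c.$$

Write $\omega'=\partial_r\omega$. Implicit differentiation gives

$$\omega'=\frac{v'-u'}{u'+v'}\in(-1,1),\qquad \partial_c\omega=\frac2{u'+v'}\ge\frac{2\max(u',v')}{u'+v'}=1+|\omega'|.$$

By Tonelli's theorem, $G'(c)\ge\int\rho(r,\omega)(1+|\omega'|)\,dr$ for almost every $c$. Also $\Phi'(w_0)=\int\rho(r,w_0)\,dr$. It therefore suffices to fix $c$ and prove

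$$\int_{\mathbb R}E(r)\,dr\ge0,\qquad E(r):=\rho(r,\omega(r))\big(1+|\omega'(r)|\big)-\rho(r,w_0). \tag{5}$$

The negative part of $E$ is integrable, so the integral is well defined.

*Step 2: two pointwise bounds.* Using oriented integrals, define

$$\eta(r)=\int_{w_0}^{\omega(r)}\rho(r,w)\,dw,\qquad H(r)=\int_{-\infty}^r\eta,\qquad k_\pm(r)=s\Big(\frac{r\pm\omega(r)}2\Big).$$

The choice of $w_0$ gives $H(\pm\infty)=0$. Both $k_+$ and $k_-$ are decreasing, because $|\omega'|<1$. Differentiating $\eta$, we obtain

$$\rho(r,\omega)(1\mp\omega')-\rho(r,w_0)=\int_{w_0}^{\omega}(\partial_w\pm\partial_r)\rho\,dw\ \mp\ \eta'.$$

Here $(\partial_w\pm\partial_r)\rho=\pm s\big(\frac{r\pm w}2\big)\rho$. For either sign, the factor $\pm s\big(\frac{r\pm w}2\big)$ is decreasing in $w$ and equals $\pm k_\pm$ at $w=\omega$. The oriented integral is therefore at least $\pm k_\pm\eta$, whichever of $w_0$ and $\omega$ is larger. Hence, for both signs,

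$$E\ge\pm(k_\pm\eta-\eta'). \tag{6}$$

*Step 3: integration.* Almost everywhere on $\{H=0\}$ we have $\eta=H'=0$. At such points $\omega=w_0$, so $E\ge0$.

Let $(r_1,r_2)$ be a component of $\{H\ne0\}$, and use (6) with the sign of $H$ on this component. Since $k_\pm'\le0$,

$$E\ge\pm(k_\pm H-\eta)'-k_\pm'|H|\ge\pm(k_\pm H-\eta)'.$$

If both endpoints are finite, then $H$ vanishes there, $\pm\eta(r_1)\ge0$ and $\pm\eta(r_2)\le0$. Thus

$$\int_{r_1}^{r_2}E\ge\pm\big(\eta(r_1)-\eta(r_2)\big)\ge0.$$

An infinite endpoint contributes zero. Indeed, $(r\pm\omega)/2$ is increasing with slope at most one, so $|k_\pm(r)|\le c_0(1+e^{2r})$ for a constant $c_0$. Moreover, $|\eta|$ is bounded by the density of $\xi+\xi'$, and $\mathbb E\,e^{2(\xi+\xi')}=1$. Together with $H(\pm\infty)=0$, this gives $k_\pm H\to0$ at both ends of the line. Finally, the integrable function $\eta$ tends to zero along a sequence going to either end.

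Summing over the components proves (5). □

A comparison of eigenvalues now removes the assumption of independence.

**Theorem 3.1.** *Let $x$ and $y$ be jointly Gaussian vectors with $\mathbb P(\|y\|<\|x\|)\le\frac12$. Then*

$$\mathbb P(\|y\|<t\|x\|)\le\frac2\pi\arctan t\qquad(0<t\le1). \tag{7}$$

**Proof.** Write $\|y\|^2=g^TAg$ and $\|x\|^2=g^TBg$, with $A,B\succeq0$ and $g$ standard Gaussian. Let $\alpha_k$ and $\beta_k$ be the eigenvalues of $A-B$ and $A-t^2B$, in decreasing order. Since

$$A-t^2B\succeq A-B\qquad\text{and}\qquad A-t^2B\succeq t^2(A-B),$$

we have $\beta_k\ge\max(\alpha_k,t^2\alpha_k)$. Put

$$U=\sum_{\alpha_k>0}\alpha_kg_k^2,\qquad V=\sum_{\alpha_k<0}|\alpha_k|g_k^2.$$

These variables are independent. By rotation invariance, $\mathbb P(U<V)\le\frac12$ and

$$\mathbb P(\|y\|<t\|x\|)=\mathbb P\Big(\sum_k\beta_kg_k^2<0\Big)\le\mathbb P(U<t^2V).$$

If $V\equiv0$, the right side is zero. Otherwise $\mathbb P(U<V)\le\frac12$ forces $U\not\equiv0$, and (7) follows from (4). □

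## 4. The gap between the Cartesian properties and monotonicity

To apply Theorem 3.1 to all blocks at once, we need a scaling under which the medians of $\|y_i\|^2-\|x_i\|^2$ have a common sign. We cannot prescribe which sign it is. Either sign will do, because $\mu(C)=\mu(C^T)$.

**Lemma 4.1.** *Suppose that all blocks $T_{ij}$ of $T\in\mathbb R^{n\times n}$ are nonzero. Then there are $D\in\mathcal D$ and a Gaussian vector $(x,y)\in\mathbb R^n\times\mathbb R^n$ such that, with $\widetilde T=DTD^{-1}$ and $\sigma=\|\widetilde T\|$,*

$$\widetilde Tx=\sigma y,\qquad \widetilde T^Ty=\sigma x,\qquad x\ne0,\qquad y\neq0\qquad\text{almost surely}, \tag{8}$$

*and at least one of the following holds:*

(a) *$\mathbb P(\|y_i\|<\|x_i\|)\le\frac12$ for all $i$;*

(b) *$\mathbb P(\|x_i\|<\|y_i\|)\le\frac12$ for all $i$.*

**Proof.** Let $\mathcal W$ be the set of symmetric positive semidefinite matrices of order $2n$ with trace one. For $W\in\mathcal W$, let $b_i(W)$ be the median of $\|y_i\|^2-\|x_i\|^2$ when $(x,y)$ is Gaussian with covariance $W$. A Gaussian quadratic form is either identically zero or has a continuous law whose support is an interval. Its median is therefore unique. The law depends weakly continuously on $W$, so $b=(b_1,\dots,b_m)$ is continuous.

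For $h\in\mathbb R^m$, let $T_h$ have the blocks $e^{h_i-h_j}T_{ij}$. Let $\mathcal W(h)$ be the set of maximizers in $\mathcal W$ of the linear function $W\mapsto\mathbb E\langle y,T_hx\rangle$. These are the covariances supported on the top eigenspace of the form $2\langle y,T_hx\rangle$, namely

$$\{(x,y):T_hx=\sigma y,\ T_h^Ty=\sigma x\},\qquad\sigma=\|T_h\|.$$

On this space $\|x\|=\|y\|$. So each $W\in\mathcal W(h)$ gives (8) with $\widetilde T=T_h$, and $\mathbb E\|y\|^2=\frac12$.

Fix $R>0$, and let $\Pi$ be the projection onto $[0,R]^m$. The correspondence

$$(h,W)\mapsto\{\Pi(h-b(W))\}\times\mathcal W(h)$$

on $[0,R]^m\times\mathcal W$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(h,W)$, and there

$$b_i(W)>0\ \Rightarrow\ h_i=0,\qquad b_i(W)<0\ \Rightarrow\ h_i=R. \tag{9}$$

If $b(W)\ge0$, then (a) holds, and if $b(W)\le0$, then (b) holds. It remains to exclude the possibility that $b(W)$ has entries of both signs for every $R$.

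In that case $h$ takes both values $0$ and $R$, so $\sigma\ge e^R\min_{i,j}\|T_{ij}\|$. Let $L=\{i:h_i>R/2\}$. By (9), $b_i(W)\le0$ for $i\in L$. For $i\in L$, the $i$th block column of $T_h$ has norm $O(e^{R/2})$. For $i\notin L$, the same is true of the $i$th block row. Hence (8) gives

$$\|x_i\|\le O(e^{-R/2})\|y\|\quad(i\in L),\qquad \|y_i\|\le O(e^{-R/2})\|x\|\quad(i\notin L).$$

Let $R\to\infty$ along a sequence on which $L$ is constant and $W$ converges to some $W_\infty$. Under $W_\infty$ we have $x_i=0$ for $i\in L$, $y_i=0$ for $i\notin L$, and $\mathbb E\|y\|^2=\frac12$. So some $i\in L$ has $y_i\not\equiv0$, and then $b_i(W_\infty)>0$. This contradicts the continuity of $b_i$. □

We can now prove the main result. For angles $\theta_1,\dots,\theta_m$, write

$$t_i=\tan(\theta_i/2),\qquad\Theta=\operatorname{diag}(t_1I_{n_1},\dots,t_mI_{n_m}).$$

**Theorem 4.1.** *Let $\theta_i\in(0,\pi/2]$ and $\theta_1+\cdots+\theta_m\le\pi$. Then, for all block sizes and every $C\in\mathbb R^{n\times n}$,*

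$$\nu(\Theta C)\le\mu(C). \tag{10}$$

*In particular, (3) holds for every $m\ge2$.*

**Proof.** Suppose that (10) fails. After multiplying $C$ by a scalar, we have $\mu(C)<1<\nu(\Theta C)$. By Proposition 2.1(a) and (b), both inequalities survive small perturbations. So we may assume that all blocks of $C$ are nonzero.

Apply Lemma 4.1 to $T=\Theta C$, and replace $C$ by $DCD^{-1}$. Then $\mu(C)=\mu(C^T)<1$ and $\sigma>1$, and almost surely

$$Cx=\sigma\Theta^{-1}y,\qquad C^T(\Theta y)=\sigma x.$$

Since $\mu(C)<1$ and $x\ne0$, some index satisfies $\|(Cx)_i\|<\|x_i\|$, that is, $\|y_i\|<(t_i/\sigma)\|x_i\|$. Since $\mu(C^T)<1$ and $\Theta y\ne0$, some index satisfies $\|x_i\|<(t_i/\sigma)\|y_i\|$. Therefore

$$\sum_{i=1}^m\mathbb P\Big(\|y_i\|<\frac{t_i}\sigma\|x_i\|\Big)\ge1,\qquad\sum_{i=1}^m\mathbb P\Big(\|x_i\|<\frac{t_i}\sigma\|y_i\|\Big)\ge1.$$

Theorem 3.1 applies to every term of the first sum in case (a) of Lemma 4.1, and to every term of the second sum in case (b). Either way,

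$$1\le\frac2\pi\sum_{i=1}^m\arctan\frac{t_i}\sigma<\frac1\pi\sum_{i=1}^m\theta_i\le1,$$

which is impossible. The choice $\theta_i=\pi/m$ gives (3). □

The next theorem translates (10) to the matrix of a complementarity problem. Part (a) says how much monotonicity the Cartesian $P_0$-property implies. Part (b) says how large a margin in the Cartesian $P$-property forces full monotonicity.

**Theorem 4.2.** *Let $M\in\mathbb R^{n\times n}$, and put*

$$q_i^\pm(z)=2\langle z_i,(Mz)_i\rangle\pm\cos\theta_i\,\big(\|z_i\|^2+\|(Mz)_i\|^2\big).$$

(a) *Let $\theta_i\in(0,\pi/2)$ and $\sum_i\theta_i<\pi$. If $M$ has the Cartesian $P_0$-property, then $\sum_i\lambda_iq_i^+$ is positive definite for some $\lambda_1,\dots,\lambda_m>0$.*

(b) *Let $\theta_i\in(0,\pi/2]$ and $\sum_i\theta_i\le\pi$. If $\max_iq_i^-(z)>0$ for all $z\ne0$, then $DM$ is positive definite for some $D\in\mathcal D$. Hence every affine SOCCP with matrix $M$ is equivalent to a strongly monotone one.*

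**Proof.** In both cases $M$ has the Cartesian $P_0$-property, so its Cayley transform $C$ exists. With $x=z+Mz$, a direct computation gives

$$q_i^+(z)=\cos^2\frac{\theta_i}2\,\big(\|x_i\|^2-t_i^2\|(Cx)_i\|^2\big),\qquad q_i^-(z)=\cos^2\frac{\theta_i}2\,\big(t_i^2\|x_i\|^2-\|(Cx)_i\|^2\big). \tag{11}$$

(a) The conditions on the angles are strict, so Theorem 4.1 applies to $\tau\Theta$ for some $\tau>1$. Thus $\nu(\Theta C)\le\mu(C)/\tau<1$. By (11), this is the assertion.

(b) By (11), the hypothesis says that $\mu(\Theta^{-1}C)<1$. Theorem 4.1 gives $\nu(C)<1$, and Proposition 2.1(c) applies. □

For $m=2$ and $\theta_1=\theta_2=\pi/2$, part (b) says that the Cartesian $P$-property is positive definiteness after weighting. This is the case covered by the S-lemma.

There is also a form without weights. The Cartesian $P_0$-property forbids a *vector* whose nonzero blocks all make obtuse angles with their images. A *matrix* of this kind can exist, but only under the following constraint.

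**Corollary 4.1.** *Let $M$ have the Cartesian $P_0$-property, let $X\in\mathbb R^{n\times N}$ be nonzero, and let $Y=MX$. Suppose that $\operatorname{tr}(X_i^TY_i)<0$ whenever $X_i\ne0$. For these indices, let $\varphi_i\in[0,\pi/2)$ be the Frobenius angle between $X_i$ and $-Y_i$. Then $\sum_i\varphi_i\ge\pi$.*

**Proof.** Pass to a principal block submatrix so that all $X_i\ne0$. Then replace $M$ by a suitable $DM$ so that $\|Y_i\|_F=\|X_i\|_F$. If $\sum_i\varphi_i<\pi$, choose $\theta_i\in(\varphi_i,\pi/2)$ with $\sum_i\theta_i<\pi$. We obtain

$$q_i^+(X)=2\|X_i\|_F^2(\cos\theta_i-\cos\varphi_i)<0\qquad\text{for all }i,$$

contrary to Theorem 4.2(a). □

**Corollary 4.2.** *If $m\ge2$ and $M$ has the Cartesian $P_0$-property, then $M$ has no eigenvalue $-re^{\mathrm i\varphi}$ with $r>0$ and $|\varphi|<\pi/m$.*

**Proof.** Take the real and imaginary parts of an eigenvector as the columns of $X$. All angles in Corollary 4.1 then equal $|\varphi|$, and their sum is less than $\pi$. □

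When all $n_i=1$, Corollary 4.2 is Kellogg's theorem [8].

**Remark 4.1.** For scalar blocks, Corollary 4.1 has a short proof by the argument of [6]. For a standard Gaussian $g$, the event $(X_ig)(Y_ig)\ge0$ has probability $\varphi_i/\pi$, and one of these events must occur. For larger blocks the probabilities are not determined by the angles, and (7) is false under the normalization $\mathbb E\|x\|^2=\mathbb E\|y\|^2$. For example, let $y$ be standard normal and let $x$ be an independent Gaussian vector with covariance $I_N/N$. As $N\to\infty$, the probability in (7) tends to $\mathbb P(|y|<t)$. For small $t$ this is asymptotic to $\sqrt{2/\pi}\,t$, which exceeds $2t/\pi$. This is why Lemma 4.1 works with medians.

## 5. Stability of the regularized problems

We turn to the counterpart of (c). For matrices, mere nonsingularity of all regularizations already implies a universal bound on their inverses.

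**Theorem 5.1.** *Let $m\ge2$, and let $\mathcal E$ be the set of symmetric positive definite block diagonal matrices. The following are equivalent:*

(a) *$M$ has the Cartesian $P_0$-property;*

(b) *$M+E$ is nonsingular for every $E\in\mathcal E$;*

(c) *for every $E\in\mathcal E$, the matrix $M+E$ is nonsingular and*

$$\nu\big(E^{1/2}(M+E)^{-1}E^{1/2}\big)\le\frac1{\sin(\pi/m)}.$$

**Proof.** (a)⇒(c). Replacing $M$ by $E^{-1/2}ME^{-1/2}$, we may assume $E=I$. Nonsingularity is Proposition 2.1(d). Let $0<\theta<\pi/m$, and apply Theorem 4.2(a) to $M/\cos\theta$ with all angles equal to $\theta$. After multiplication by $\cos\theta$, the conclusion reads

$$\sum_i\lambda_i\big(\|(z+Mz)_i\|^2-\sin^2\theta\,\|z_i\|^2\big)>0\qquad(z\neq0).$$

Hence $\nu((I+M)^{-1})\le1/\sin\theta$. Let $\theta\uparrow\pi/m$.

(c)⇒(b) is trivial.

(b)⇒(a). If (a) fails, there is $z\ne0$ with $\langle z_i,(Mz)_i\rangle<0$ whenever $z_i\neq0$. Choose such a $z$ with the largest number of nonzero blocks. Then $z_i=0$ implies $(Mz)_i=0$, since otherwise we could replace $z_i$ by a small negative multiple of $(Mz)_i$. For every $i$ there is thus a symmetric positive definite $E_i$ with $E_iz_i=-(Mz)_i$. So $(M+E)z=0$, and (b) fails. □

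Now let $F$ have the Cartesian $P_0$-property. By [5, Theorem 3.5.15], if a continuous mapping has this property on a product of nonempty closed convex sets, then adding $\varepsilon x$ with $\varepsilon>0$ gives a variational inequality with exactly one solution. Hence (1) for the mapping $F(x)+\varepsilon(x-a)$ has a unique solution $J_\varepsilon(a)$. The trajectory studied in [14] is $x(\varepsilon)=J_\varepsilon(0)$.

**Theorem 5.2.** *Let $m\ge2$, let $F$ be continuously differentiable with the Cartesian $P_0$-property, and let $\varepsilon>0$. Then $J_\varepsilon$ is locally Lipschitz. At every point $a$ where it is differentiable, and hence almost everywhere,*

$$\nu\big(J_\varepsilon'(a)\big)\le\frac1{\sin(\pi/m)}. \tag{12}$$

**Proof.** Consider two solutions of the regularized variational inequality on the same product of convex sets, corresponding to two values of $a$. Write $\delta x$, $\delta F$ and $\delta a$ for the differences. Adding the two variational inequalities block by block gives

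$$\langle\delta x_i,\ \delta F_i+\varepsilon\,\delta x_i-\varepsilon\,\delta a_i\rangle\le0\qquad\text{for all }i. \tag{13}$$

We first prove the Lipschitz property. Let $\bar x=J_\varepsilon(\bar a)$. The matrix $F'(\bar x)$ has the Cartesian $P_0$-property, since a violating vector $z$ would give a violating pair $\bar x,\ \bar x+\tau z$ for small $\tau>0$. So $F'(\bar x)+\varepsilon I$ has the Cartesian $P$-property. By compactness and the continuity of $F'$, there are $\kappa>0$ and a product $B$ of closed balls centered at the $\bar x_i$ such that

$$\max_i\langle\delta x_i,\delta F_i+\varepsilon\,\delta x_i\rangle\ge\kappa\|\delta x\|^2$$

for any two points of $B$. The regularized problem on the compact convex set $\mathcal K\cap B$ is solvable, and by (13) its solutions satisfy $\kappa\|\delta x\|\le\varepsilon\|\delta a\|$. For $a$ near $\bar a$, the solution therefore lies in the interior of $B$ and equals $J_\varepsilon(a)$. So $J_\varepsilon$ is locally Lipschitz, and it is differentiable almost everywhere by Rademacher's theorem.

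Next take two solutions on $\mathcal K$ with $\delta a\ne0$. If $\delta x\ne0$, then (13) and the Cartesian $P_0$-property give an index with $\delta x_i\ne0$ and $\langle\delta x_i,\delta a_i-\delta x_i\rangle\ge0$. At this index,

$$\delta a_i\ne0,\qquad\|2\,\delta x_i-\delta a_i\|\le\|\delta a_i\|.$$

Such an index clearly exists also when $\delta x=0$.

Let $a$ be a point of differentiability and put $C=2J_\varepsilon'(a)-I$. For $z\neq0$, take $\delta a=\tau z$ and let $\tau\downarrow0$ along a sequence on which the index is constant. We obtain $z_i\ne0$ and $\|(Cz)_i\|\le\|z_i\|$. Thus $\mu(C)\le1$.

For $0<\beta<1$ we have $\mu(\beta C)<1$, so $I+\beta C$ is nonsingular. The matrix $M_\beta=(I-\beta C)(I+\beta C)^{-1}$ satisfies

$$(I+M_\beta)^{-1}=\tfrac12(I+\beta C),$$

and its Cayley transform is $\beta C$. By Proposition 2.1(c) and Theorem 5.1, $\nu\big(\frac12(I+\beta C)\big)\le1/\sin(\pi/m)$. Letting $\beta\uparrow1$ and using the lower semicontinuity of $\nu$, we get (12). □

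**Remark 5.1.** The bound (12) does not depend on $F$, on $\varepsilon$ or on the dimensions of the cones, although the weights do, and they also depend on $a$. The weights cannot be dropped. The nilpotent Jordan block $M$ of order $m$ is a $P_0$-matrix, and $\|\varepsilon(M+\varepsilon I)^{-1}\|\ge\varepsilon^{1-m}$.

## 6. Sharpness of the results

One cyclic matrix shows that all of the above constants are optimal. For scalar blocks, it is the standard extremal example for Kellogg's theorem, and its Cayley transform is the skew-symmetric sign matrix considered in [16].

**Example 6.1.** Let $m\ge2$, with arbitrary block sizes. For $z\in\mathbb R^n$, let $\zeta_i$ be the first coordinate of $z_i$, and put $\zeta_0=-\zeta_m$. Define

$$(M_0z)_i=(-\zeta_{i-1},0,\dots,0),\qquad i=1,\dots,m.$$

Then $\langle z_i,(M_0z)_i\rangle=-\zeta_i\zeta_{i-1}$. Suppose that $z\ne0$ and that this number is negative whenever $z_i\ne0$. Going around the cycle, we find that $\zeta_0,\dots,\zeta_m$ are all nonzero and of one sign, which contradicts $\zeta_0=-\zeta_m$. So $M_0$ has the Cartesian $P_0$-property, and its Cayley transform $C_0$ satisfies $\mu(C_0)\le1$.

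Given $\varphi_i>0$ with $\sum_i\varphi_i=\pi$, put $\psi_i=\varphi_1+\cdots+\varphi_i$. Define $X\in\mathbb R^{n\times2}$ by letting the first row of $X_i$ be $(\cos\psi_i,\sin\psi_i)$ and the other rows be zero. Let $Y=M_0X$. Then $X_i$ and $-Y_i$ have norm one and make the angle $\varphi_i$. So $Z=X+Y$ satisfies

$$\|(C_0Z)_i\|_F=\cot(\varphi_i/2)\,\|Z_i\|_F>0\qquad\text{for all }i. \tag{14}$$

**Proposition 6.1.** *Let $m\ge2$, let the block sizes be arbitrary, and let $\theta_i\in(0,\pi/2]$.*

(a) *The upper bound in (3) is attained: $\mu(C_0)=1$ and $\nu(C_0)=\cot(\pi/2m)$.*

(b) *The conclusion of Theorem 4.2(a) fails for $M_0$ if $\sum_i\theta_i\ge\pi$.*

(c) *Theorems 4.1 and 4.2(b) fail if $\sum_i\theta_i>\pi$.*

(d) *The wedge in Corollary 4.2 cannot be widened, and equality is attained in Theorem 5.1(c) and in (12).*

**Proof.** (a) With $\varphi_i=\pi/m$, (14) and Proposition 2.1(b) give $\nu(C_0)\ge\cot(\pi/2m)$. Now use (3) and $\mu(C_0)\le1$.

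(b) Choose $\varphi_i\le\theta_i$ with sum $\pi$. Then $q_i^+(X)=2(\cos\theta_i-\cos\varphi_i)\le0$ for all $i$.

(c) Choose $\varphi_i<\theta_i$ with sum $\pi$. By (14), $\nu(\Theta C_0)>1\ge\mu(C_0)$, so (10) fails. For $\beta<1$ close to $1$, the matrix $C=\beta\Theta C_0$ satisfies

$$\mu(C)\le\mu(\Theta^{-1}C)<1<\nu(C).$$

By (11), $M=(I-C)(I+C)^{-1}$ has $\max_iq_i^-(z)>0$ for all $z\neq0$. By Proposition 2.1(c), no $DM$ is positive definite.

(d) The complex vector with $\zeta_k=e^{-\mathrm ik\pi/m}$ and all other coordinates zero is an eigenvector of $M_0$, with eigenvalue $-e^{\mathrm i\pi/m}$. This eigenvalue lies on the boundary of the wedge.

Put $c=\cos(\pi/m)$. Then $(I+cM_0)^{-1}$ has an eigenvalue of modulus

$$|1-ce^{\mathrm i\pi/m}|^{-1}=1/\sin(\pi/m).$$

Since $\nu$ is at least the spectral radius, equality holds in Theorem 5.1(c) for $M=cM_0$ and $E=I$. Finally, take $\bar x$ in the interior of $\mathcal K$ and $F(x)=\varepsilon cM_0(x-\bar x)$. Near $\bar x$, the map $J_\varepsilon$ is affine with derivative $(I+cM_0)^{-1}$, which gives equality in (12). □

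## 7. Conclusions

We have determined the worst-case gap between the Cartesian $P_0$-property of a matrix and monotonicity after block weighting. It is governed by one rule: the angles assigned to the cones, each at most $\pi/2$, have a total budget of $\pi$. The dimensions of the cones play no role, and a single cycle with negative feedback is extremal. The rule gives the exact ratio $\cot(\pi/2m)$ for the real structured singular value with full blocks, and the exact constant $1/\sin(\pi/m)$ for the regularized problems.

For nonlinear mappings our bounds are pointwise. They do not provide one set of weights for the whole problem, and they do not address the convergence of the regularization trajectory. Two questions about the method remain. The first is whether a single scaling can control all singular values of $DCD^{-1}$ in terms of those of the extremal matrix, and not only the largest. The second is whether the Gaussian vector of Lemma 4.1, obtained here from a fixed point theorem, can be computed in polynomial time.
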